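# REAL AND COMPLEX NUCLEAR RANKS OF HIGHER ORDER TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nuclear rank of a tensor is the least number of terms in a decomposition that attains its nuclear norm. A real $d$-tensor has a nuclear rank $a$ over $\mathbb R$ and a nuclear rank $b$ over $\mathbb C$, and a dimension count gives $a\le b^d$ and $b\le 2a^d$. We show that for each $d\ge3$, with dimensions unrestricted, these are the only constraints up to a constant $c_d>0$: every pair of positive integers with $a\le c_db^d$ and $b\le c_da^d$ occurs. We also show that, for each $d\ge3$, approximating the nuclear norm over either field to a prescribed accuracy remains NP-hard when the norm over the other field is supplied to that accuracy.

## 1. Introduction

For a real matrix, one singular value decomposition yields the rank and the nuclear norm, over $\mathbb R$ and $\mathbb C$ alike. For a $d$-tensor $A$ and $\mathbb F=\mathbb R$ or $\mathbb C$, the nuclear norm is

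$$\|A\|_{*,\mathbb F}=\min\Big\{\sum_{i=1}^r\|x_{1,i}\|\cdots\|x_{d,i}\| : A=\sum_{i=1}^r x_{1,i}\otimes\cdots\otimes x_{d,i},\ x_{j,i}\in\mathbb F^{n_j},\ r\ge 0\Big\}.$$

A minimizer is a *nuclear decomposition*, and the least number of terms in a minimizer is the *nuclear rank* $\operatorname{rank}_{*,\mathbb F}(A)$.

Friedland and Lim [9] introduced nuclear rank and showed that the nuclear norm of a real 3-tensor can depend on $\mathbb F$. One of their examples has nuclear rank $3$ over $\mathbb R$ and $2$ over $\mathbb C$. We ask how far this dependence can go.

For the norm and for ordinary rank, it is limited to a factor depending on $d$. Splitting vectors into real and imaginary parts gives $\|A\|_{*,\mathbb R}\le2^{d/2}\|A\|_{*,\mathbb C}$ and $\operatorname{rank}_{\mathbb R}(A)\le 2^{d-1}\operatorname{rank}_{\mathbb C}(A)$. Nuclear rank behaves very differently. We prove the following for every $d\ge3$, with no restriction on the dimensions.

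(i) There is a $c_d>0$ such that any positive integers $a,b$ with $a\le c_db^d$ and $b\le c_da^d$ are the real and complex nuclear ranks of a $d$-tensor with positive entries. Conversely, $a\le b^d$ and $b\le2a^d$ always hold.

(ii) Let $S$ and $T$ be any real $d$-tensors of real rank at most $r$. Some real $d$-tensor has both the real nuclear rank of $S$ and the complex nuclear rank of $T$, up to an additive $16(d+1)r$.

(iii) Approximating the nuclear norm over one field to a prescribed accuracy is NP-hard, even when the norm over the other field is given to the same accuracy.

The exponent $d$ in (i) is also attained, in both directions, by symmetric tensors. We do not determine the best value of $c_d$.

We know of no earlier family of fixed order in which the ratio of the two nuclear ranks is unbounded. Nie [16] computed real and complex nuclear decompositions of small symmetric tensors. Upper bounds on nuclear rank from Carathéodory's theorem appear in [4, 7, 9], and generic nuclear rank is discussed in [2]. Conditions under which a short decomposition is nuclear were given by Derksen [5] and by Kivva and Potechin [14].

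Our main tools come from [9]: its dual criterion for nuclear decompositions, and its tensor $e_1\otimes e_1\otimes e_2+e_1\otimes e_2\otimes e_1+e_2\otimes e_1\otimes e_1$. Three further ideas have precedents. Faces with few extreme points give lower bounds for Carathéodory numbers of moment cones [6]. Forms that are linear in auxiliary variables encode sums of squares, a device of Nesterov used in [13]. Adjoining coordinates to make prescribed rank-one terms free of charge is in the spirit of the constructions of Håstad [12] and Shitov [17] for tensor rank.

**1.1. Outline.** Section 2 fixes notation and proves the upper bounds. Section 3 constructs tensors of rank $O(n)$ and nuclear rank $\Omega(n^d)$. Section 4 studies a small tensor that absorbs a rank-one term over $\mathbb C$ but not over $\mathbb R$. Statements (ii), (i) and (iii) are proved in Sections 5, 6 and 7 respectively.

## 2. Nuclear decompositions and certificates

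Throughout, $d\ge3$ and implied constants depend only on $d$. Let $\mathbf V=V_1\otimes\cdots\otimes V_d$, where the $V_j$ are finite-dimensional real Euclidean spaces, complexified when $\mathbb F=\mathbb C$. We regard a tensor $X$ also as a $d$-linear form, through the bilinear extension of the inner product. Its spectral norm $\|X\|_{\sigma,\mathbb F}$ is the maximum of $|X(u)|$ over unit rank-one tensors $u=u_1\otimes\cdots\otimes u_d$ over $\mathbb F$. This norm is dual to the nuclear norm. By Banach's theorem [1], a symmetric form attains its spectral norm with $u_1=\dots=u_d$.

We often enlarge the $V_j$ and extend forms by zero. This changes no norm or nuclear rank, since orthogonal projections do not increase the cost of a decomposition.

A *certificate* over $\mathbb F$ is a form $X$ with $\|X\|_{\sigma,\mathbb F}\le1$. Its *atoms* are the unit rank-one tensors $u$ over $\mathbb F$ with $X(u)=1$. It *certifies* $A$ if $X(A)=\|A\|_{*,\mathbb F}$. The criterion of [9] takes the following form.

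**Lemma 2.1.** *Every tensor is certified by some certificate. A positive combination of atoms of a certificate $X$ is a nuclear decomposition, and $X$ certifies its sum. If $X$ certifies $A$, then every nuclear decomposition of $A$ is a positive combination of atoms of $X$.*

*Proof.* The first claim is duality. If $A=\sum\lambda_iu^i$ with $\lambda_i>0$ and unit rank-one $u^i$, then $\operatorname{Re}X(A)\le\|A\|_{*,\mathbb F}\le\sum\lambda_i$. The two ends agree exactly when all $u^i$ are atoms. $\square$

We write $\oplus$ for the sum of tensors supported on subspaces that are orthogonal in every mode. Additivity of the nuclear norm under such sums is known; see [10]. We need the equality case as well.

**Lemma 2.2.** *If $X$ and $Y$ are certificates, so is $X\oplus Y$, and its atoms are those of $X$ and those of $Y$. Hence nuclear rank is additive under $\oplus$.*

*Proof.* Let $\cos\phi_j$ and $\sin\phi_j$, with $\phi_j\in[0,\pi/2]$, be the lengths of the two components of the unit vector $u_j$. For any $k\ne l$,

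$$|(X\oplus Y)(u)|\le\prod_j\cos\phi_j+\prod_j\sin\phi_j\le\cos(\phi_k-\phi_l)\le1.\tag{1}$$

If the sum of products equals $1$, all $\phi_j$ have a common value $\phi$ with $\cos^d\phi+\sin^d\phi=1$. As $d\ge3$, this forces $\phi\in\{0,\pi/2\}$. Additivity follows from Lemma 2.1. $\square$

**Proposition 2.3.** *If a real $d$-tensor has nuclear rank $a$ over $\mathbb R$ and $b$ over $\mathbb C$, then $a\le b^d$ and $b\le2a^d$.*

*Proof.* All flattenings have rank at most $r=\min(a,b)$, so we may assume $\dim V_j\le r$. By Carathéodory's theorem, a positive combination of atoms can be rewritten with atoms that are linearly independent over $\mathbb R$. The real dimension of $\mathbf V$ is at most $r^d$, and that of its complexification is at most $2r^d$. $\square$

## 3. Tensors of small rank and large nuclear rank

**Proposition 3.1.** *Let $k\ge1$ and $n=k^{d-1}$. There are real $d$-tensors $S_k,T_k$ of real rank $O(n)$ with*

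$$\operatorname{rank}_{*,\mathbb R}(S_k)\ge\operatorname{rank}_{*,\mathbb C}(T_k)=\Omega(n^d).$$

*Proof.* We construct a certificate whose atoms are sparse in one block, and a low-rank tensor that it certifies and that is dense in the same block.

Put $m=d(d-1)$. Let $K=\mathbb R^{mk}$ have orthonormal basis $e_{i,l}$, where $1\le i\le m$ and $1\le l\le k$. Let $\Gamma$ be the set of unit vectors

$$c=m^{-1/2}\sum_{i=1}^m\varepsilon_ie_{i,l_i},\qquad\varepsilon_i=\pm1,\quad1\le l_i\le k.$$

Write $\chi(c)=\varepsilon_1\cdots\varepsilon_m$ and $w_c=c^{\otimes(d-1)}$. Let $Q\subseteq K^{\otimes(d-1)}$ be the span of the $w_c$, and take $V_j=K\oplus Q$ for all $j$.

Set $\alpha=(1-1/d)^{1/2}$, $\beta=d^{-1/2}$ and $\gamma=d\alpha^{d-1}\beta$. Note that $\gamma^2=d(1-1/d)^{d-1}>d/e>1$. For complex unit vectors $u_j=(x_j,w_j)$, define

$$Y(u)=\gamma^{-1}\sum_{j=1}^dw_j\Big(\bigotimes_{l\ne j}x_l\Big).$$

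Then

$$|Y(u)|\le\gamma^{-1}\sum_{j=1}^d\|w_j\|\prod_{l\ne j}\|x_l\|\le1.\tag{2}$$

The second inequality is Banach's theorem for the symmetric form on $\mathbb R^2$ with diagonal $d\,s^{d-1}t$. So $Y$ is a complex certificate.

Let $u$ be an atom. No $x_l$ vanishes, since otherwise the middle term of (2) is at most $\gamma^{-1}<1$. Equality in Cauchy–Schwarz then shows that each $w_j$ has rank at most one. Being symmetric, it equals $z^{\otimes(d-1)}$ for some complex $z$. For $l\ne l'$, every element of $Q$ has zero coordinate at $e_{i,l}^{\otimes(d-2)}\otimes e_{i,l'}$. Hence $z$ has at most one nonzero coordinate for each $i$. Consequently the block $w_1\otimes\cdots\otimes w_d$ of $u$, viewed in $K^{\otimes m}$, has at most $m^m$ nonzero entries.

Let $c$ be uniform on $\Gamma$, and let $\zeta$ be an independent uniform $2d$-th root of unity. Each $\zeta^{-1}(\alpha c,\beta\zeta w_c)^{\otimes d}$ is an atom of $Y$. Therefore $Y$ certifies

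$$T_k=\mathbb E\Big[\big(1+\chi(c)\operatorname{Re}\zeta^{d-1}\big)\,\zeta^{-1}(\alpha c,\beta\zeta w_c)^{\otimes d}\Big].$$

A block with $j$ factors in $Q$ carries the phase $\zeta^{j-1}$. Averaging over $\zeta$ leaves only $j=1$ and $j=d$, with real coefficients, so $T_k$ is real.

Each of the $d$ blocks with $j=1$ has rank at most $(mk)^{d-1}$. With $\mathbf 1_i=\sum_le_{i,l}$, the block with $j=d$ is

$$\tfrac12\beta^d\,\mathbb E\big[\chi(c)c^{\otimes m}\big]=\tfrac12\beta^dm^{-m/2}k^{-m}\sum_{\pi\in\mathfrak S_m}\mathbf 1_{\pi(1)}\otimes\cdots\otimes\mathbf 1_{\pi(m)}.$$

It has rank at most $m!$ as a $d$-tensor, and it has $m!\,k^m=m!\,n^d$ nonzero entries. Thus $\operatorname{rank}_{\mathbb R}(T_k)=O(n)$, while Lemma 2.1 gives $\operatorname{rank}_{*,\mathbb C}(T_k)\ge m!\,m^{-m}n^d$.

For $S_k$, regard the complexified $V_j$ as real Euclidean spaces. Let $\Pi$ be the natural map from their real tensor product to their complex tensor product. Define

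$$\iota(x_1\otimes\cdots\otimes x_d)=\mathbb E\big[\zeta_1x_1\otimes_{\mathbb R}\cdots\otimes_{\mathbb R}\zeta_dx_d\big],$$

averaging over fourth roots of unity with $\zeta_1\cdots\zeta_d=1$. The right side is real multilinear, and it is unchanged when a factor $\sqrt{-1}$ moves from one argument to another. So $\iota$ is a well-defined real linear map, and $\Pi\iota$ is the identity.

Put $S_k=\iota(T_k)$, which has real rank $O(n)$. Neither map increases the cost of a decomposition, so $\|S_k\|_{*,\mathbb R}=\|T_k\|_{*,\mathbb C}$. Hence $\Pi$ sends every real nuclear decomposition of $S_k$ to a complex nuclear decomposition of $T_k$. $\square$

## 4. A family of $2\times2\times2$ tensors

Let $g=g_1\otimes\cdots\otimes g_d$, with real unit vectors $g_j\in U_j$. Adjoin to $U_1,U_2,U_3$ new orthogonal unit vectors $h_1,h_2,h_3$, called *tags*. A tensor is *tagged* if it is a combination of rank-one terms, each with exactly two tags among its factors and its other factors in the $U_j$. An example is

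$$W(g)=(g_1\otimes h_2\otimes h_3+h_1\otimes g_2\otimes h_3+h_1\otimes h_2\otimes g_3)\otimes g_4\otimes\cdots\otimes g_d.$$

Its spectral norm is $2/\sqrt3$ over both fields [9]. Let $L_j=\operatorname{span}(g_j,h_j)$ for $j\le3$, let $L_j=\operatorname{span}(g_j)$ for $j>3$, and put $\mathbf L=L_1\otimes\cdots\otimes L_d$.

For $\tau>0$ and $|\zeta|=1$, consider the unit rank-one tensors

$$g^\pm_\tau=(1+\tau^2)^{-3/2}\bigotimes_{j\le3}(g_j\pm\tau h_j)\otimes\bigotimes_{j>3}g_j,\qquad g[\zeta]=3^{-3/2}\zeta^{-1}\bigotimes_{j\le3}(\zeta g_j+\sqrt2h_j)\otimes\bigotimes_{j>3}g_j.$$

Every $g[\zeta]$ is an atom of $\frac{\sqrt3}2W(g)$, as are $g^\pm_{\sqrt2}$. Expanding the products gives

$$g+\tau^2W(g)=\tfrac12(1+\tau^2)^{3/2}(g_\tau^++g_\tau^-),\tag{3}$$

$$\operatorname{Re}(\zeta^2)\,g+2W(g)=\tfrac{3\sqrt3}4\big(g[\zeta]+g[-\zeta]+g[\bar\zeta]+g[-\bar\zeta]\big).\tag{4}$$

By (4), for real $|\lambda|\le\nu/2$, the tensor $\lambda g+\nu W(g)$ is a nonnegative combination of four complex atoms, of total weight $\frac{3\sqrt3}2\nu$. So when $\tau^2>2$, a small multiple of $g$ can be added to (3) at no cost over $\mathbb C$. Over $\mathbb R$, the next lemma shows that (3) is the only nuclear decomposition when $2<\tau^2<3$.

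Write $\psi(\mu)=3\mu-4\mu^3$. This is a decreasing bijection from $(\sqrt3/2,1)$ to $(-1,0)$.

**Lemma 4.1.** *Let $\sqrt3/2<\mu<1$ and $\tau^2=4\mu^2-1$. Then $Z=\psi(\mu)g+\mu W(g)$ is a real certificate on $\mathbf L$ whose only atoms are $g_\tau^\pm$. At both atoms, its Hessian on the product of unit spheres is negative definite.*

*Proof.* Up to signs, the first three arguments are $\cos\theta_j\,g_j+\sin\theta_j\,h_j$ with $|\theta_j|\le\pi/2$, and the others are $g_j$. The value of $Z$ is then

$$4\mu(1-\mu^2)\cos\theta_1\cos\theta_2\cos\theta_3-\mu\cos(\theta_1+\theta_2+\theta_3).$$

This is at least $-\mu>-1$. Let $\theta$ be the mean of the $\theta_j$. Since $\log\cos$ is strictly concave, the value is at most $\psi(\mu\cos\theta)\le1$. It equals $1$ exactly when all $\theta_j=\theta$ and $\mu\cos\theta=1/2$, that is, $\tan\theta=\pm\tau$.

By symmetry, the Hessian splits along $(1,1,1)$ and its orthogonal complement. It is negative on the first because $\psi''(1/2)<0$ and $\sin\theta\neq0$. It is negative on the second because $(\log\cos)''<0$. $\square$

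We now attach these tensors to an arbitrary certificate on $\mathbf V$. Let $U_j=V_j\oplus\mathbb Rf_j$ with unit vectors $f_j$, and let $f=f_1\otimes\cdots\otimes f_d$. Call $g$ *$\eta$-close* if $\|g_j-f_j\|\le\eta$ for all $j$. Fix $\mu_0=0.9$. For a real form $X$ on $\mathbf V$, define $X'$, $\mu\in(\sqrt3/2,1)$ and $\tau>0$ by

$$X'=X\oplus\psi(\mu_0)f,\qquad\psi(\mu)=X'(g),\qquad\tau^2=4\mu^2-1.\tag{5}$$

A form $Y$ is *singular* at $g$ if $Y(g_1,\dots,g_{j-1},\,\cdot\,,g_{j+1},\dots,g_d)=0$ for every $j$.

**Lemma 4.2.** *There is a rational $\eta>0$, depending only on $d$, such that the following hold for every $\eta$-close $g$.*

(a) *If $X$ is a real certificate on $\mathbf V$, then (5) has a solution, and $2.2\le\tau^2\le2.3$. There is a real tagged tensor $E$ such that $X'+E$ is a real certificate whose atoms are those of $X$ together with $g_\tau^\pm$.*

(b) *If $Y$ is a complex certificate on $\mathbf V$ that is singular at $g$, then $Y+\frac{\sqrt3}2W(g)$ is a complex certificate. Each of its atoms is an atom of $Y$ or lies in $\mathbf L$.*

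*Proof.* Here $o(1)$ refers to $\eta\to0$, uniformly in the certificates and the dimensions.

(a) By Lemma 2.2, $X'$ is a certificate with the same atoms as $X$. Hence $X'(g)=\psi(\mu_0)+O(\eta)$, so $\mu=\mu_0+O(\eta)$ and $\tau^2=2.24+O(\eta)$.

Let $z_j\in U_j$ be the component orthogonal to $g_j$ of the vector $X'(g_1,\dots,g_{j-1},\,\cdot\,,g_{j+1},\dots,g_d)$. Comparison with $g=f$ gives $\|z_j\|=O(\eta)$. Let $R_j$ be the rank-one tensor with $z_j$ in position $j$, tags in two chosen positions of $\{1,2,3\}\setminus\{j\}$, and $g_l$ in every other position $l$. Put

$$E=\mu W(g)-\tau^{-2}\sum_{j=1}^dR_j,\qquad F=X'+E.$$

The restriction of $F$ to $\mathbf L$ is the form $Z$ of Lemma 4.1. Take the unnormalized factors of $g_\tau^\pm$ and replace the $j$-th by some $w\perp L_j$. The value of $F$ becomes

$$\langle z_j,w\rangle-\tau^{-2}\tau^2\langle z_j,w\rangle=0.$$

So $g_\tau^\pm$ are critical points of $F$ on the product of unit spheres, with value $1$.

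In spectral norm, $F=F_0+O(\eta)$, where $F_0=X\oplus Z_0$ and $Z_0=\psi(\mu_0)f+\mu_0W(f)$. Suppose that $F(u)\ge1$ for unit vectors $u_j$. We must show that $u$ is one of the listed atoms. Since $F_0(u)\ge1-O(\eta)$, inequality (1) and its equality case leave two possibilities.

*Case 1: every $u_j$ is within $o(1)$ of $V_j$.* Let $y=(y_1,y_2,y_3)$ be the tag coordinates of $u$. Then

$$|X'(u)|\le\prod_{j\le3}(1-|y_j|^2)^{1/2}\le1-\|y\|^2/6.$$

Each term of $E$ has two tags and a further factor, $g_j$ or $z_j$, whose pairing with $u_j$ is $o(1)$. Thus $|E(u)|\le o(1)\|y\|^2$. For small $\eta$ we conclude that $y=0$, so $u$ is an atom of $X$.

*Case 2: every $u_j$ is within $o(1)$ of $V_j^\perp$.* Then $Z_0(u)\ge1-o(1)$. The form $Z_0$ is fixed, so Lemma 4.1 and compactness apply. After an even number of sign changes, $(u_j)$ is within $o(1)$ of the tuple $(a_j)$ of normalized factors of $f^+_{\tau_0}$ or $f^-_{\tau_0}$, where $\tau_0^2=2.24$.

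The Hessian of $F_0$ at $a$, on a tangent vector $(\xi_j)$, is

$$-F_0(a)\sum_j\|\xi_j\|^2+2\sum_{j<l}F_0(a_1,\dots,\xi_j,\dots,\xi_l,\dots,a_d).$$

The form $X$ contributes nothing, because $d\ge3$ and $a_j\perp V_j$. So this Hessian is the direct sum of the Hessian in Lemma 4.1 and minus the identity on the $V_j$. Its eigenvalues are therefore bounded above by a negative constant. The displayed expression changes by $o(1)\sum\|\xi_j\|^2$ when the form, the point and the tangent space move by $o(1)$.

Hence $F$ is strictly concave along the shortest geodesic from the nearby critical point $g_\tau^\pm$ to $u$, unless the two coincide. Since $F(u)\ge1$, they coincide.

(b) Put $E=\frac{\sqrt3}2W(g)$ and suppose that $|(Y+E)(u)|\ge1$. The form $Y+E$ is within $O(\eta)$ of $Y\oplus\frac{\sqrt3}2W(f)$, so the same two cases arise. Case 1 is handled as before.

In Case 2, write $u_j=\ell_j+w_j$ with $\ell_j\in L_j$ and $w_j\perp L_j$. Then $\rho=\max_j\|w_j\|=o(1)$, and $|E(u)|\le1-\rho^2/2$. Expand $Y(u)$ multilinearly. Terms with fewer than two $w$'s vanish, since $Y$ ignores the tags and is singular at $g$. Every other term has two $w$'s and a third argument whose projection to $V_j$ has length $o(1)$. Thus $|Y(u)|\le o(1)\rho^2$.

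For small $\eta$ this forces $\rho=0$. Then $u\in\mathbf L$ and $|(Y+E)(u)|=|E(u)|\le1$. $\square$

Any number of such extensions can be made at once.

**Lemma 4.3.** *Let $X$ be a certificate on $U_1\otimes\cdots\otimes U_d$. Let $E_s$ be finitely many tagged tensors, each with its own three tags, such that every $X+E_s$ is a certificate. Then $X+\sum_sE_s$ is a certificate.*

*Let $u$ be one of its atoms, with unit factors. Write $x_j\in U_j$ for their untagged components and $y_s\in\mathbb F^3$ for their coordinates on the $s$-th tags. Whenever $y_s\ne0$, the form $X+E_s$ has an atom with the same $x_j$ whose tag coordinates are a positive multiple of $y_s$.*

*Proof.* Consider any unit vectors $u_j$, and assume that some $y_s\ne0$, the other case being clear. Put $\omega_s=\|y_s\|^2/\sum_t\|y_t\|^2$. For $\omega_s>0$, let $u^{(s)}$ have components $x_j$ and tag coordinates $y_s/\sqrt{\omega_s}$, with all other tag coordinates zero. Since $E_s$ is homogeneous quadratic in $y_s$,

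$$\Big(X+\sum_sE_s\Big)(u)=\sum_{\omega_s>0}\omega_s\,(X+E_s)(u^{(s)}).$$

We have $\sum_j\|u_j^{(s)}\|^2=d$, so $\prod_j\|u_j^{(s)}\|\le1$ by the arithmetic–geometric mean inequality. The right side is thus an average of numbers of modulus at most $1$. If it equals $1$, each $u^{(s)}$ is an atom. $\square$

## 5. Prescribing the two nuclear ranks separately

**Theorem 5.1.** *Let $d\ge3$, and let $S$ and $T$ be real $d$-tensors of real rank at most $r$. There is a real $d$-tensor $A$ with*

$$0\le\operatorname{rank}_{*,\mathbb R}(A)-\operatorname{rank}_{*,\mathbb R}(S)\le16(d+1)r,$$

$$0\le\operatorname{rank}_{*,\mathbb C}(A)-\operatorname{rank}_{*,\mathbb C}(T)\le16(d+1)r.$$

We first treat pairs whose difference is invisible, to first order, to a certificate of $T$.

**Lemma 5.2.** *Let $S,T\in\mathbf V$ be real, and let $S-T$ be a linear combination of real unit rank-one tensors $D_1,\dots,D_r$. Suppose that $T$ is certified over $\mathbb C$ by a form $Y$ that is singular at every $D_i$. Then there is a real tensor $A$ with the following properties.*

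(a) $0\le\operatorname{rank}_{*,\mathbb R}(A)-\operatorname{rank}_{*,\mathbb R}(S)\le2(d+1)r$.

(b) $\operatorname{rank}_{*,\mathbb C}(A)\le\operatorname{rank}_{*,\mathbb C}(T)+4(d+1)r$.

(c) *The projection of $A-T$ to $\mathbf V$ lies in the span of the $D_i$. Each term of a complex nuclear decomposition of $A$ is a positive multiple of an atom of $Y$, or else projects to a multiple of some $D_i$.*

*Proof.* Write $D_i=v_{i,1}\otimes\cdots\otimes v_{i,d}$ with unit factors, and put $\delta=\eta/d$. Taking a $d$-th finite difference gives

$$D_i=\frac1{d!\,\delta^d}\sum_{l=0}^d(-1)^{d-l}\binom dl\bigotimes_{j=1}^d(f_j+l\delta v_{i,j}).\tag{6}$$

After normalizing and merging repeated terms, we obtain $S-T=\sum_sc_sg_s$. Here the $g_s$ are at most $(d+1)r$ distinct $\eta$-close rank-one tensors, and $Y$ is singular at each of them.

Let $X$ certify $S$ over $\mathbb R$, and let $\tau_s$ be given by (5) for $g_s$. Give each $g_s$ its own tags and write $W_s=W(g_s)$. Choose $\Lambda>0$ with $\Lambda\ge10\max_s|c_s|$, and define

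$$A=S+\Lambda\sum_s(g_s+\tau_s^2W_s)=T+\sum_s\big((\Lambda+c_s)g_s+\Lambda\tau_s^2W_s\big).\tag{7}$$

*Over $\mathbb R$.* Lemmas 4.2(a) and 4.3 give a certificate $X'+\sum_sE_s$. If an atom has $y_s\neq0$, its untagged part is a positive multiple of $g_s$, and this can happen for only one $s$. So the atoms are exactly those of $X$ and the $(g_s)^\pm_{\tau_s}$.

By (3), the first expression in (7) extends any nuclear decomposition of $S$ to one of $A$, with two more terms for each $s$.

Conversely, the $(g_s)^\pm_{\tau_s}$ are linearly independent modulo $\mathbf V$, as their components with two and with three tags show. In any nuclear decomposition of $A$ they therefore contribute exactly $A-S$. The remaining terms form a nuclear decomposition of $S$. This proves (a).

*Over $\mathbb C$.* Lemmas 4.2(b) and 4.3 give the certificate $Y+\frac{\sqrt3}2\sum_sW_s$. Its atoms include those of $Y$ and all $g_s[\zeta]$. Moreover,

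$$|\Lambda+c_s|\le1.1\Lambda\le\Lambda\tau_s^2/2.$$

By (4), the second expression in (7) extends any nuclear decomposition of $T$ to one of $A$, with four more terms for each $s$. This proves (b).

By the same two lemmas, an atom that is not an atom of $Y$ has untagged part in $\mathbb Cg_s$ for some $s$. Each $g_s$ projects to a multiple of some $D_i$, and each $W_s$ projects to zero. This proves (c). $\square$

The proof also gives

$$\|A\|_{*,\mathbb R}=\|S\|_{*,\mathbb R}+\Lambda\sum_s(1+\tau_s^2)^{3/2},\qquad\|A\|_{*,\mathbb C}=\|T\|_{*,\mathbb C}+\tfrac{3\sqrt3}2\Lambda\sum_s\tau_s^2.\tag{8}$$

*Proof of Theorem 5.1.* Apply Lemma 5.2 to the pair $(S,0)$ with $Y=0$. The resulting tensor $A_S$ satisfies

$$0\le\operatorname{rank}_{*,\mathbb R}(A_S)-\operatorname{rank}_{*,\mathbb R}(S)\le2(d+1)r,\qquad\operatorname{rank}_{*,\mathbb C}(A_S)\le4(d+1)r.$$

Next, let $T\in\mathbf V^0$, and write $T=\sum_i\lambda_iq_i$ with at most $r$ real unit rank-one tensors $q_i$ and $\lambda_i>0$. Give each $q_i$ its own tags, call the enlarged space $\mathbf V$, and put

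$$\widetilde T=\sum_i\lambda_i\big(q_i+2W(q_i)\big),\qquad X=\tfrac{\sqrt3}2\sum_iW(q_i).\tag{9}$$

By Lemma 4.3, applied with the zero form as base, $X$ is a certificate. By (3) with $\tau^2=2$, it certifies $\widetilde T$, and

$$\operatorname{rank}_{*,\mathbb R}(\widetilde T)\le2r,\qquad\|\widetilde T\|_{*,\mathbb R}=3\sqrt3\sum_i\lambda_i.$$

The difference $\widetilde T-T$ is a combination of at most $3r$ rank-one tensors $D_i$, each with two factors orthogonal to the original spaces. So any complex certificate $Y$ of $T$ on $\mathbf V^0$ is singular at every $D_i$.

Apply Lemma 5.2 to $(\widetilde T,T)$, and call the result $A_T$. The $D_i$ project to zero in $\mathbf V^0$. By part (c), every complex nuclear decomposition of $A_T$ therefore projects to one of $T$. Hence

$$\operatorname{rank}_{*,\mathbb R}(A_T)\le2r+6(d+1)r,\qquad0\le\operatorname{rank}_{*,\mathbb C}(A_T)-\operatorname{rank}_{*,\mathbb C}(T)\le12(d+1)r.$$

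Take $A=A_S\oplus A_T$ and use Lemma 2.2. $\square$

## 6. Base field dependence of nuclear rank

**Theorem 6.1.** *For every $d\ge3$ there is a $c_d>0$ with the following property. If positive integers $a,b$ satisfy $a\le c_db^d$ and $b\le c_da^d$, then some $d$-tensor with positive entries has nuclear rank $a$ over $\mathbb R$ and $b$ over $\mathbb C$.*

*Proof.* Let $\mathcal P$ be the set of pairs of real and complex nuclear ranks of real $d$-tensors. It contains $(0,0)$ and $(1,1)$, and it is closed under addition by Lemma 2.2.

It also contains $(3,2)$, by an example of [9]. Let $u_0,u_1,u_2\in\mathbb R^2$ be the unit vectors at angles $0,2\pi/3,4\pi/3$, and let

$$B=u_0^{\otimes3}+u_1^{\otimes3}+u_2^{\otimes3}=\tfrac38\big[(e_1+ie_2)^{\otimes3}+(e_1-ie_2)^{\otimes3}\big].$$

The first decomposition is nuclear over $\mathbb R$, with certificate $\cos(\theta_1+\theta_2+\theta_3)$. There is no shorter real decomposition, because contracting $B$ with any nonzero real vector gives an invertible matrix. The second decomposition is orthogonal, so the complex nuclear rank is $2$. For $d>3$, append modes of dimension one.

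Apply Theorem 5.1 to $(S_k,0)$ and to $(0,T_k)$, with $S_k,T_k$ from Proposition 3.1. Together with Proposition 2.3, this yields pairs in $\mathcal P$ of the forms

$$\big(\Theta(k^{d(d-1)}),\,O(k^{d-1})\big)\qquad\text{and}\qquad\big(O(k^{d-1}),\,\Theta(k^{d(d-1)})\big).\tag{10}$$

The differences $a-b$ for $(a,b)\in\mathcal P$ are closed under addition and include $1$ and a negative number. So every integer occurs as a difference.

We claim that there is a constant $C$ such that each integer $t$ equals $a'-b'$ for some $(a',b')\in\mathcal P$ with $\min(a',b')\le C|t|^{1/d}$.

Suppose $t>0$. Let $(a_k,b_k)$ be the first family in (10), and choose $k_0$ so that $t_k=a_k-b_k>0$ for all $k\ge k_0$. While $t\ge t_{k_0}$, select the largest $k\geq k_0$ with $t_k\le t$ and replace $t$ by $t-t_k$. Since $t<t_{k+1}=O(t_k)$, each step shrinks $t$ by a fixed factor. It contributes $b_k=O(t^{1/d})$ to the second coordinate, so the contributions are bounded by a geometric series. There are finitely many possible final remainders, and each is the difference of a fixed pair in $\mathcal P$. Adding the selected pairs proves the claim for $t>0$. For $t<0$ use the second family, and for $t=0$ use $(0,0)$.

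Take $c_d=(2C)^{-d}$ and apply the claim to $t=a-b$. Then

$$\min(a',b')\le C\max(a,b)^{1/d}\le\tfrac12\min(a,b).$$

So $(a,b)$ is obtained from $(a',b')$ by adding one or more orthogonal rank-one summands. Choose orthonormal bases in which the factors of one such summand have positive coordinates. Increasing the weight of that summand makes all entries positive and changes neither nuclear rank. $\square$

By contrast, the spectral norm of a nonnegative tensor does not depend on the field [9].

**Corollary 6.2.** *Let $d\ge3$ and $\{\mathbb F,\mathbb F'\}=\{\mathbb R,\mathbb C\}$. For arbitrarily large $r$, there is a real symmetric $d$-tensor with nuclear rank $r$ over $\mathbb F'$ and $\Omega(r^d)$ over $\mathbb F$.*

*Proof.* For $A\in\mathbf V$, let $A^{\rm s}\in(V_1\oplus\cdots\oplus V_d)^{\otimes d}$ be the sum of its $d!$ transposes. By (10), it suffices to show that over either field

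$$\operatorname{rank}_*(A)\le\operatorname{rank}_*(A^{\rm s})\le2^d\operatorname{rank}_*(A).$$

Let $X$ certify $A$, and put $F=(d^{d/2}/d!)X^{\rm s}$. For unit vectors $u_i$ with components $u_{ij}\in V_j$,

$$|F(u)|\le\frac{d^{d/2}}{d!}\operatorname{per}\big(\|u_{ij}\|\big)\le1,$$

by Banach's theorem applied to the permanent; see also [3].

If $x=x_1\otimes\cdots\otimes x_d$ is an atom of $X$ with unit factors, then $x^{\rm s}$ is the average of $\varepsilon_1\cdots\varepsilon_d(\sum_j\varepsilon_jx_j)^{\otimes d}$ over all signs. These are positive multiples of atoms of $F$. So $F$ certifies $A^{\rm s}$, and the upper bound follows.

At an atom of $F$, the displayed inequality is an equality term by term. The projection of that atom to $\mathbf V$ is therefore zero or a positive multiple of an atom of $X$. This gives the lower bound. $\square$

## 7. Each nuclear norm is NP-hard given the other

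**Theorem 7.1.** *Fix $d\ge3$ and $\{\mathbb F,\mathbb F'\}=\{\mathbb R,\mathbb C\}$. The following problem is NP-hard under polynomial-time Turing reductions. The input is a $d$-tensor $A$ with rational entries, a rational $\epsilon>0$ in binary, and a rational number promised to be within $\epsilon$ of $\|A\|_{*,\mathbb F'}$. The output is a rational number within $\epsilon$ of $\|A\|_{*,\mathbb F}$.*

*Proof.* The tensors and norms below are computed by arithmetic operations, square roots, and inversion of $\psi$ near $\mu_0$. They can be found to any polynomial number of bits in polynomial time. Rounding changes a nuclear norm by at most the sum of the absolute errors in the entries. We may therefore work with exact values.

For a graph with clique number $\kappa$, let

$$M=\sum_{\{s,t\}\text{ an edge}}(e_s\otimes e_t+e_t\otimes e_s)\otimes e_{st},$$

with modes of dimension one appended if $d>3$. Over both fields,

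$$\|M\|_\sigma^2=\max_{\|x\|=\|y\|=1}\sum_{\{s,t\}\text{ an edge}}|x_sy_t+x_ty_s|^2=2(1-1/\kappa).\tag{11}$$

Indeed, each summand is at most $4p_sp_t$, where $p_s=(|x_s|^2+|y_s|^2)/2$, with equality when $x=y\ge0$. The Motzkin–Straus theorem [15] says that the maximum of $\sum p_sp_t$ over probability vectors is $(1-1/\kappa)/2$. This is the calculation of [9], written for a 3-tensor; compare [11].

*The case $\mathbb F=\mathbb C$.* On real tensors with $N$ entries, $\|\cdot\|_{\sigma,\mathbb C}$ and $\|\cdot\|_{*,\mathbb C}$ are dual norms, since taking real parts increases neither. Both are within a factor $N$ of the Euclidean norm. Given such bounds, approximating the dual of a norm to a prescribed accuracy reduces in polynomial time to approximating the norm [8]. By (11), approximating $\|T\|_{*,\mathbb C}$ for rational $T$ is therefore NP-hard.

Given $T$, expand it in the standard basis and form $A_T$ as in Section 5, using the explicit certificate $X$ in (9). This tensor has polynomial size. By (8), we can compute both $\|A_T\|_{*,\mathbb R}$ and $\|A_T\|_{*,\mathbb C}-\|T\|_{*,\mathbb C}$. One instance of the stated problem then yields $\|T\|_{*,\mathbb C}$ to the desired accuracy.

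*The case $\mathbb F=\mathbb R$.* To decide whether $\kappa\le q$, where $q\geq 2$ is at most the number of vertices, put $X=(2-2/q)^{-1/2}M$. By (11), $X$ is a certificate if $\kappa\le q$. Otherwise $\|X\|_{\sigma,\mathbb R}\ge1+\gamma$, where $\gamma=1/(3q^2)$.

Apply (6) to all $N$ standard basis tensors, and let $g_s$ be the distinct normalized terms. Each $X'(g_s)$ depends on at most one entry of $X$, and that entry lies in $[0,1]$. A form with just this one entry is a certificate. So (5) defines $\tau_s$ with $2.2\le\tau_s^2\le2.3$, whatever $\kappa$ is. Let

$$A=\sum_s(g_s+\tau_s^2W_s),\qquad\alpha=\sum_s(1+\tau_s^2)^{3/2}.$$

By (4) and Lemma 4.3, $\|A\|_{*,\mathbb C}=\frac{3\sqrt3}2\sum_s\tau_s^2$, which we can compute. If $\kappa\le q$, then (3) and Lemmas 4.2(a) and 4.3 give $\|A\|_{*,\mathbb R}=\alpha$.

If $\kappa>q$, choose a real unit rank-one tensor $u$ with $X(u)\ge1+\gamma$. By (6), $u=\sum_sc_sg_s$ with $\sum_s|c_s|=O(N)$. For $t>0$ with $t\max_s|c_s|\le1/2$, write

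$$A=tu+\sum_s\big((1-tc_s)g_s+\tau_s^2W_s\big).$$

By (3), for $\lambda>0$ the real nuclear norm of $\lambda g_s+\tau_s^2W_s$ is at most

$$\varphi_s(\lambda)=(\lambda+\tau_s^2)^{3/2}\lambda^{-1/2}.$$

By (5), $\varphi_s'(1)=X'(g_s)$, and $\varphi_s''$ is bounded on $[1/2,3/2]$. Since $\sum_sc_sX'(g_s)=X(u)$,

$$\|A\|_{*,\mathbb R}\le t+\alpha-tX(u)+O(t^2N^2)\le\alpha-t\gamma+O(t^2N^2).$$

Taking $t$ to be a small constant times $\gamma/N^2$ gives $\|A\|_{*,\mathbb R}\le\alpha-\Omega(\gamma^2/N^2)$. So one instance of the stated problem decides whether $\kappa\le q$. $\square$
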